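\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\RS}{\phi^{\mathrm{RS}}}
\newcommand{\braket}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\arctanh}{arctanh}

\title{\textbf{The best constant in the quadratic-coupling estimate\\ for the SK model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The refinement of Lata{\l}a's argument by Kusuoka and Nakajima rests on a bound, uniform in $N$, for
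\[
\E\log\braket{\exp\left(\tfrac{\Lambda N}{2}(R_{12}-q)^2\right)}
\]
in the Sherrington--Kirkpatrick model. We determine how large $\Lambda$ can be when the Almeida--Thouless parameter $\alpha$ is less than one. There is a threshold $\Lambda_c$, given by a variational formula, below which this quantity is bounded and above which it grows linearly in $N$. As $(\beta,h)\to(1,0)$ with $\alpha<1$, we prove
\[
\Lambda_c=\frac{(1-\alpha)^2}{1-\alpha+2q}+o\bigl(|\beta-1|+|h|\bigr).
\]
In particular $\Lambda_c\sim|h|/\sqrt2$ at $\beta=1$, where the Kearns--Saul inequality gives only order $h^2$. For fixed $\beta$ and $|h|\to\infty$, we prove $\Lambda_c=|h|-\frac12\mathcal P(2\beta)+o(1)$, where $\mathcal P$ is the zero-field free energy. In both limits the obstruction comes from pairs of replicas with negative overlap.
\end{abstract}

\section{Model and main result}

Let $\beta>0$ and $h\in\R$. The SK model on $\Sigma_N=\{-1,1\}^N$ has Hamiltonian and free energy
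\[
H_N(\sigma):=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+h\sum_{i}\sigma_i,
\qquad
\phi_N:=\frac1N\E\log\sum_{\sigma}e^{H_N(\sigma)},
\]
where the $g_{ij}$ are independent standard Gaussian variables. We write $\braket{\cdot}$ for the Gibbs average over independent replicas $\sigma^1,\sigma^2,\dots$, and $R_{ab}:=N^{-1}\sigma^a\cdot\sigma^b$. The limit of $\phi_N$ at $h=0$ is denoted by $\mathcal P(\beta)$.

Let $Z\sim N(0,1)$ and $Y_p:=h+\beta\sqrt p\,Z$. For $h\ne0$ let $q$ be the unique solution of $q=\E\tanh^2Y_q$, and for $h=0$ let $q=0$. Put
\[
\RS:=\E\log(2\cosh Y_q)+\frac{\beta^2}{4}(1-q)^2,
\qquad
\kappa(q):=\frac{q}{\arctanh q},\qquad \kappa(0):=1,
\]
\[
\lambda:=\E\sech^4Y_q,\qquad \mu:=\E[\tanh^2Y_q\sech^2Y_q],\qquad \alpha:=\beta^2\lambda .
\]
We work in the strict Almeida--Thouless region $\alpha<1$. There $\phi_N\to\RS$, by a theorem of Lopatto \cite{Lop}. Our subject is the quantity
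\[
G_N(\Lambda):=\E\log\braket{\exp\Bigl(\frac{\Lambda N}{2}(R_{12}-q)^2\Bigr)},
\qquad
\Lambda_c:=\sup\Bigl\{\Lambda\ge0:\ \sup_NG_N(\Lambda)<\infty\Bigr\}.
\]

Guerra and Toninelli \cite{GT1} introduced this coupling. They treated the range $\Lambda<1-\beta^2$ at $h=0$, and computed the coupled free energy at the non-interacting end of the smart path. Lata{\l}a's argument gives an exponential moment of $N(R_{12}-q)^2$ for $\beta<1/2$, and Talagrand obtained one with an unspecified constant in his high-temperature region; see \cite[Sections 1.4 and 13.7]{Tal}. The key estimate of Kusuoka and Nakajima \cite[Proposition 2.1]{KN1} bounds $G_N(\Lambda)$ at $\Lambda=\frac12(\kappa(q)^{-1}-\beta^2)$ when this number is positive. Their proof uses the Kearns--Saul inequality \cite{KS} and works for every $\Lambda<\kappa(q)^{-1}-\beta^2$. In \cite[Section 1.3]{KN2} they show, whenever $\alpha<1$ and $h\neq0$, that $G_N(\Lambda)=o(N)$ for some small $\Lambda>0$.

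All these results bound $G_N$ from above. To see how far they can be improved, one needs lower bounds on the free energy of two replicas. For an attainable overlap $r$, set
\[
F_N(r):=\frac1N\E\log\sum_{R_{12}=r}e^{H_N(\sigma^1)+H_N(\sigma^2)}.
\]
Panchenko \cite{Pan1} proved that there is a function $F$ on $[-1,1]$ such that $F_N(r_N)\to F(r)$ whenever $r_N\to r$. Hence $F$ is continuous and the convergence is uniform. Define
\[
I(r):=2\RS-F(r)\ge0,
\qquad
v:=\frac1{1-\alpha}\left(\lambda+\frac{2\mu}{1-\alpha+2\beta^2\mu}\right).
\]

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $h\in\R$ satisfy $\alpha<1$. Then
\begin{equation}\label{eq:threshold}
\Lambda_c=\inf_{r\ne q}\frac{2I(r)}{(r-q)^2},
\qquad\text{and}\qquad
\lim_{N\to\infty}\frac{G_N(\Lambda)}N>0\quad\text{for every }\Lambda>\Lambda_c .
\end{equation}
Moreover,
\begin{equation}\label{eq:bounds}
\kappa(q)^{-1}-\beta^2\le\Lambda_c\le v^{-1},
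\end{equation}
and the first inequality is an equality if and only if $h=0$. As $(\beta,h)\to(1,0)$ within the region $\alpha<1$,
\begin{equation}\label{eq:critical}
\Lambda_c=\frac{(1-\alpha)^2}{1-\alpha+2q}+o\bigl(|\beta-1|+|h|\bigr).
\end{equation}
For each fixed $\beta>0$, as $|h|\to\infty$,
\begin{equation}\label{eq:strong}
\Lambda_c=|h|-\tfrac12\mathcal P(2\beta)+o(1).
\end{equation}
\end{theorem}

\begin{remark}
At $\beta=1$ we have $q\sim|h|/\sqrt2$ and $1-\alpha\sim2q$ as $h\to0$; see \eqref{eq:qd}. The three terms of \eqref{eq:bounds} are then asymptotic to
\[
\frac{h^2}6,\qquad \frac{|h|}{\sqrt2},\qquad \frac43\cdot\frac{|h|}{\sqrt2}.
\]
Thus the Kearns--Saul bound has the wrong order. The number $v$ is the limiting Gibbs variance of $\sqrt NR_{12}$, so the Gaussian prediction $v^{-1}$ has the wrong constant.

The error in \eqref{eq:critical} is additive. By \eqref{eq:qd}, the formula is an asymptotic equivalence in every cone $\beta-1\le K|h|$. This covers the whole region $\beta^2\kappa(q)<1$ of \cite{KN1} near the critical point. We do not determine the order of $\Lambda_c$ when $1-\alpha=o(|\beta-1|+|h|)$.
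\end{remark}

\begin{remark}
One has $\mathcal P(2\beta)=\log2+\beta^2$ exactly when $\beta\le1/2$ \cite{ALR,Gue}. Hence the constant term in \eqref{eq:strong} is not analytic at $\beta=1/2$, and for larger $\beta$ it is a low-temperature free energy, although the model itself is replica symmetric. By comparison, $\kappa(q)^{-1}-\beta^2=|h|-\frac12\log2-2\beta^2+o(1)$.
\end{remark}

The content of \eqref{eq:threshold} is that $G_N$ stays bounded all the way up to the onset of linear growth. With \cite{KN2} it gives $\Lambda_c>0$ whenever $\alpha<1$. We make no claim about $G_N(\Lambda_c)$.

A Parisi-type formula for $F$ is known \cite{Pan2}, but we do not use it. For \eqref{eq:critical} we compute $F$ directly, to third order at the critical point. Non-rigorous expansions for two constrained replicas go back to Franz, Parisi and Virasoro \cite{FPV}. The cubic matrix functional below was suggested by the formulas for coupled spherical models (cf.\ \cite{PT}). At $(\beta,h)=(1,0)$ and on the scale $N^{-1/3}$, the Ising and spherical overlaps were compared by Du and Huang \cite{DH}.

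\section{Proof of the main theorem}

By symmetry we assume $h\ge0$. Write $\nu[\cdot]:=\E\braket{\cdot}$ and $Q_{ab}:=R_{ab}-q$, and let $\Lambda_I$ be the infimum in \eqref{eq:threshold}. We use the following result, which is \cite[Theorem 1.1]{KN2} for $h>0$ and \cite[Theorem 1.1]{KN1} for $h=0$: if $\alpha<1$, then
\begin{equation}\label{eq:KN}
0\le\RS-\phi_N\le C(\beta,h)/N.
\end{equation}

The free energy of a set of configurations means $N^{-1}\E\log$ of the partition function restricted to that set. By Gaussian concentration, each such logarithm is within $\eta N$ of its mean outside an event of probability $2e^{-c\eta^2N}$. So the free energy of a union of polynomially many sets is the largest of their free energies, up to $o(1)$. In particular, for continuous $f$,
\begin{equation}\label{eq:laplace}
\lim_{N\to\infty}\frac1N\E\log\braket{e^{Nf(R_{12})}}=\max_{r}\bigl(f(r)-I(r)\bigr).
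\end{equation}
In the same way, for $0\le\Lambda<\Lambda_I$ and $\eta>0$, there are $c,C>0$ such that
\begin{equation}\label{eq:far}
\mathbb P\Bigl(\bigl\langle e^{\Lambda NQ_{12}^2/2}\,1_{\{|Q_{12}|>\eta\}}\bigr\rangle>e^{-cN}\Bigr)\le Ce^{-cN}.
\end{equation}

We also need Guerra's smart path \cite{Gue} for $k\le4$ replicas. For matrices, write $A\cdot B:=\tr(A^\top B)$ and $\|A\|^2:=A\cdot A$. A scalar added to a matrix means that multiple of $\Id$, and $\one:=(1,\dots,1)^\top$. For $\bs\in\Sigma_N^k$, let $\bs_i\in\{-1,1\}^k$ be the spins at site $i$, and put $R(\bs,\bs'):=N^{-1}\sum_i\bs_i(\bs_i')^\top$. Given $k\times k$ matrices $\Gamma,P\succeq0$, take independent vectors $\xi_i\sim N(0,\Gamma)$ and $z_i\sim N(0,P)$, and define
\begin{equation}\label{eq:path}
H_{N,t}(\bs):=\frac{\beta\sqrt t}{\sqrt N}\sum_{i<j}g_{ij}\,\bs_i\cdot\bs_j+\sum_i\bigl(h\one+\xi_i+\beta\sqrt{1-t}\,z_i\bigr)\cdot\bs_i .
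\end{equation}
By Gaussian integration by parts, the free energy of a fixed set has $t$-derivative
\begin{equation}\label{eq:derivative}
\frac{\beta^2}4\,\nu_t\bigl[\|R(\bs,\bs)-P\|^2-\|R(\bs,\bs')-P\|^2\bigr].
\end{equation}
Here $\nu_t$ averages over the disorder and over two samples from the Gibbs measure on that set.

Let $S$ and $U$ be symmetric with zero diagonal, and let $F^k_N(S)$ be the free energy of $\{R(\bs,\bs)=\Id+S\}$ at $t=1$. Drop the negative term in \eqref{eq:derivative}, and remove the constraint at $t=0$ with the Lagrange multiplier $U$. With $Y\sim N(h\one,\Gamma+\beta^2P)$, this gives
\begin{equation}\label{eq:guerra}
F_N^k(S)\le\Phi(S,P,U):=\E\log\sum_{\tau\in\{-1,1\}^k}e^{Y\cdot\tau+\frac12\tau^\top U\tau}-\frac12U\cdot S+\frac{\beta^2}4\|\Id+S-P\|^2 .
\end{equation}
For $k=2$, $\Gamma=0$ and $P=p\one\one^\top$ with $p\ge0$, we obtain
\begin{equation}\label{eq:Psi}
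F(r)\le\Psi(r,p,u):=\E\log\bigl(2e^u\cosh 2Y_p+2e^{-u}\bigr)-ur+\frac{\beta^2}2\bigl((1-p)^2+(r-p)^2\bigr).
\end{equation}

\subsection{Moderate-deviation estimate}

The next proposition runs the cavity computation behind the overlap central limit theorem \cite{Tal,KN2} under an exponential tilt.

\begin{proposition}\label{prop:md}
Suppose that $\alpha<1$ and $\Lambda_I>0$. There is $w\ge0$ with the following property. For each $n$ there are $c,C>0$ such that, for all $N$ and all $\omega\in\R^n$ with $|\omega|\le c$,
\[
\biggl|\log\nu\Bigl[e^{N\sum_j\omega_jQ_{2j-1,2j}}\Bigr]-\frac N2\Bigl(v|\omega|^2+w\Bigl(\sum_j\omega_j\Bigr)^2\Bigr)\biggr|\le C\bigl(N|\omega|^3+|\omega|\bigr).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a linear operator.}
Let $\mathcal A_m$ be the finite-dimensional space of symmetric arrays $(y_{ab})_{a\ne b}$, indexed by positive integers, that are invariant under permutations of the indices larger than $m$. For $y\in\mathcal A_m$ put
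\[
{\sum}'y_{cd}:=\sum_{c<d\le m}y_{cd}-m\sum_{c\le m}y_{c,m+1}+\frac{m(m+1)}2y_{m+1,m+2},
\qquad y_{a\bullet}:={\sum}'1_{\{a\in\{c,d\}\}}y_{cd}.
\]
The primed sum is unchanged when $m$ increases, and we always take $m$ large enough for the array being summed. Let $\tau_1,\tau_2,\dots$ be signs that, given $Z$, are independent with mean $\tanh Y_q$. Define
\[
(\mathcal My)_{ab}:={\sum}'\E[(\tau_a\tau_b-q)\tau_c\tau_d]\,y_{cd}
=\lambda y_{ab}+\mu(y_{a\bullet}+y_{b\bullet})+\bigl(\E\tanh^4Y_q-q^2\bigr){\sum}'y_{cd}.
\]
Modulo arrays of the form $f_a+f_b$, the operator $\mathcal M$ is multiplication by $\lambda$. If $y_{ab}=f_a+f_b$, then $y_{a\bullet}+2f_a$ is constant, so $\mathcal My-(\lambda-2\mu)y$ is constant. On constant arrays, $\mathcal M$ is multiplication by $\lambda-2\mu$. Thus its only eigenvalues are $\lambda$ and $\lambda-2\mu$. Since $\alpha<1$, the operator $1-\beta^2\mathcal M$ is invertible on each $\mathcal A_m$. Put $\mathcal L:=(1-\beta^2\mathcal M)^{-1}\mathcal M$.

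Identify $\omega$ with the array that equals $\omega_j$ at the pair $\{2j-1,2j\}$ and vanishes elsewhere. Since $\mathcal L$ commutes with permutations of indices,
\[
(\mathcal L\omega)_{2j-1,2j}=v'\omega_j+w\sum_l\omega_l
\]
for some $v',w$ independent of $n$. To find $v'$, take $\omega=(1,-1)$ and $y_{ab}=f_a+f_b$ with $f=(1,1,-1,-1,0,\dots)$. Then $\mathcal M\omega=\lambda\omega+\mu y$ and $\mathcal My=(\lambda-2\mu)y$. Hence
\[
\mathcal L\omega=\frac{\lambda\,\omega}{1-\alpha}+\frac{\mu\,y}{(1-\alpha)(1-\alpha+2\beta^2\mu)},
\]
and the entry $(1,2)$ gives $v'=v$.

\emph{Step 2: the cavity equation.}
Now let $\tau_a:=\sigma_N^a$ and $Q^-_{ab}:=Q_{ab}-\tau_a\tau_b/N$. The cavity interpolation \cite[Section 1.6]{Tal} provides averages $\nu^s$, $0\le s\le1$, with $\nu^1=\nu$ and the following properties. Under $\nu^0$, the $\tau_a$ have the law in Step 1 and are independent of the other spins. For a function $f$ of $m$ replicas,
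\[
\frac{\rm d}{{\rm d}s}\nu^s[f]=\beta^2{\sum}'\nu^s[f\tau_c\tau_dQ^-_{cd}],
\qquad \nu^s[|f|]\le C(m,\beta)\,\nu[|f|].
\]

Assume $|\omega|\le1$. Put $W:=\exp(N\sum_{c<d}\omega_{cd}Q_{cd})$ and $\tilde\nu[f]:=\nu[fW]/\nu[W]$. Let $f$ be $1$ or one of the $Q_{cd}$ with $c,d\le2n+2$, and set
\[
x_{ab}:=\tilde\nu[fQ_{ab}],\qquad e_f:=\max_{c\ne d}\tilde\nu\bigl[|f|(Q_{cd}^2+|\omega|^2)\bigr]+N^{-1}.
\]
Let $f^-,W^-$ be obtained from $f,W$ by replacing $Q$ with $Q^-$, and consider
\[
\psi(s):=\nu[W]^{-1}\,\nu^s\Bigl[(\tau_a\tau_b-q)f^-W^-e^{s\sum_{c<d}\omega_{cd}\tau_c\tau_d}\Bigr].
\]
Symmetry between sites gives $\psi(1)=x_{ab}+O(N^{-1})$. Also $\psi(0)=0$ and $\psi'(0)=(\mathcal My)_{ab}$, where
\[
y_{cd}=\nu[W]^{-1}\nu^0\bigl[f^-W^-(\beta^2Q_{cd}^-+\omega_{cd})\bigr].
\]
Each differentiation in $s$ produces finitely many terms, each with one more factor $\beta^2Q^-_{cd}+\omega_{cd}$. Therefore $\psi''=O(e_f)$. The same interpolation, differentiated once, gives $y=\beta^2x+\tilde\nu[f]\omega+O(e_f)$. By Taylor's formula and Step 1,
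\begin{equation}\label{eq:cavity}
x=\tilde\nu[f]\,\mathcal L\omega+O(e_f).
\end{equation}

\emph{Step 3: conclusion.}
Let $\Upsilon:=\max_{c\neq d}\tilde\nu[Q_{cd}^2]$, and apply \eqref{eq:cavity} with $f$ equal to a maximizing $Q_{cd}$. By H\"older's inequality, for every $\eta>0$,
\[
\Upsilon\le C\Bigl(|\omega|\sqrt\Upsilon+\eta\Upsilon+\max_{c\ne d}\tilde\nu(|Q_{cd}|>\eta)+|\omega|^2+N^{-1}\Bigr),
\]
with $C$ independent of $\eta$. Fix $\eta=1/(2C)$. By \eqref{eq:far} with $\Lambda=0$,
\[
\tilde\nu(|Q_{cd}|>\eta)\le e^{C'N|\omega|}\nu(|Q_{12}|>\eta)=O(N^{-1})
\]
uniformly for small $|\omega|$. Hence $\Upsilon=O(|\omega|^2+N^{-1})$. Now \eqref{eq:cavity} with $f=1$ gives
\[
\frac1N\partial_{\omega_j}\log\nu[W]=v\omega_j+w\sum_l\omega_l+O(|\omega|^2+N^{-1}).
\]
Integration from $0$ to $\omega$ proves the estimate. It shows that $v\,\Id+w\one\one^\top$ is a limit of covariance matrices for every $n$, so $w\ge0$.
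\end{proof}

\subsection{Sharp threshold: Proof of \eqref{eq:threshold} and \eqref{eq:bounds}}

By \eqref{eq:laplace}, $G_N(\Lambda)/N$ has a positive limit when $\Lambda>\Lambda_I$. Thus $\Lambda_c\le\Lambda_I$. We next prove $\Lambda_I\le v^{-1}$ and $\Lambda_c\ge\Lambda_I$. For both we may assume $\Lambda_I>0$. Put $X:=\sqrt NQ_{12}$.

\smallskip
\emph{The inequality $\Lambda_I\le v^{-1}$.} For $r\in\R$, let
\[
a_N(r):=\E\log\sum_{\sigma^1,\sigma^2}\exp\Bigl(H_N(\sigma^1)+H_N(\sigma^2)-\frac{\beta^2N}2(R_{12}-r)^2\Bigr).
\]
The method of \cite{GT2} shows that this sequence is superadditive. Indeed, split the sites into blocks of sizes $N'$ and $N''$ with overlaps $R'$ and $R''$, and put
\[
\Delta_{ab}:=N'(R'_{ab})^2+N''(R''_{ab})^2-NR_{ab}^2\ge0.
\]
Interpolate from two independent systems at $t=0$ to the full system at $t=1$, using the penalty $\frac{\beta^2}2(N(R_{12}-r)^2+(1-t)\Delta_{12})$. At $t=0$ this is the sum of the penalties of the two blocks. In the $t$-derivative, the terms in $\Delta_{12}$ cancel. What remains is the average of $\frac{\beta^2}4\sum_{a\le2<b\le4}\Delta_{ab}$ over two coupled pairs, which is nonnegative.

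By Fekete's lemma,
\[
\frac{a_N(r)}N\le\max_{s}\Bigl(F(s)-\frac{\beta^2}2(s-r)^2\Bigr)\le2\RS-\frac{\beta^2\Lambda_I}{2(\beta^2+\Lambda_I)}(r-q)^2 .
\]
Take $r=q+x/\sqrt N$ and use \eqref{eq:KN}. For all $N$ and $x$,
\begin{equation}\label{eq:fekete}
\E\log\braket{e^{-\beta^2(X-x)^2/2}}\le C-\frac{\beta^2x^2}{2(1+\beta^2/\Lambda_I)}.
\end{equation}
By Proposition~\ref{prop:md}, the variables $\sqrt NQ_{2j-1,2j}$ converge jointly under $\nu$ to $\sqrt wZ_0+\sqrt vZ_j$, where the $Z_j$ are independent standard Gaussian variables. By the method of moments, the Gibbs average in \eqref{eq:fekete} converges in law to
\[
(1+\beta^2v)^{-1/2}\exp\Bigl(-\frac{\beta^2(\sqrt wZ_0-x)^2}{2(1+\beta^2v)}\Bigr).
\]
Its logarithm lies between $-\beta^2\braket{(X-x)^2}/2$ and $0$, so it is bounded in $L^2$ and the expectations converge. Letting $N\to\infty$ and then $x\to\infty$ in \eqref{eq:fekete} gives $v\le1/\Lambda_I$.

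\smallskip
\emph{The inequality $\Lambda_c\ge\Lambda_I$.} Fix $0<\Lambda<\Lambda'<\Lambda_I$, so that $v\Lambda'<1$. Let $\bar X:=\braket X$. Jensen's inequality gives $e^{-u\bar X}\le\langle e^{-uX/n}\rangle^n$. Apply Proposition~\ref{prop:md} to $\omega=N^{-1/2}(u,-u/n,\dots,-u/n)\in\R^{n+1}$. For small $c$ and $|u|\le c\sqrt N$,
\[
\log\nu\bigl[e^{u(X-\bar X)}\bigr]\le\frac v2\Bigl(1+\frac1n\Bigr)u^2+C_nc\,(u^2+1).
\]
Choose $n$ large and then $c$ small. Then $\sup_N\nu[\chi(X-\bar X)]<\infty$, where
\[
\chi(y):=\int_{|u|\le c\sqrt N}e^{uy-u^2/(2\Lambda')}\,{\rm d}u .
\]
Let $\eta:=c/(4\Lambda')$. For large $N$, we have $\chi\ge c'>0$ everywhere, and $\chi(y)\ge c'e^{\Lambda'y^2/2}$ for $|y|\le2\eta\sqrt N$. If $|X|\le\eta\sqrt N$, then either $|X-\bar X|\le2\eta\sqrt N$ or $|X|\le|\bar X|$. Since $\Lambda X^2\le\Lambda'(X-\bar X)^2+C\bar X^2$, in both cases
\[
e^{\Lambda X^2/2}\le Ce^{C\bar X^2}\chi(X-\bar X).
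\]
It follows that
\[
G_N(\Lambda)\le C\,\nu[X^2]+\log\bigl(1+C\nu[\chi(X-\bar X)]\bigr)+\E\log\Bigl(1+\bigl\langle e^{\Lambda X^2/2}1_{\{|Q_{12}|>\eta\}}\bigr\rangle\Bigr).
\]
The first two terms are bounded. The last Gibbs average is at most $e^{2\Lambda N}$, so the last term tends to zero by \eqref{eq:far}. This proves \eqref{eq:threshold} and the upper bound in \eqref{eq:bounds}.

\smallskip
\emph{The Kearns--Saul bound.} We have
\[
\Psi(r,q,u)=2\RS+\E\log(\cosh u+\tanh^2Y_q\,\sinh u)-ur+\frac{\beta^2}2(r-q)^2 .
\]
The Legendre transform of $\log(\cosh u+q\sinh u)$ vanishes together with its derivative at $q$, and has second derivative $(1-r^2)^{-1}$. So \eqref{eq:Psi} and Jensen's inequality yield
\begin{equation}\label{eq:ell}
\frac{2I(r)}{(r-q)^2}+\beta^2\ge\ell(r):=\int_0^1\frac{2(1-s)\,{\rm d}s}{1-(q+s(r-q))^2}.
\end{equation}
The Kearns--Saul inequality $\log(\cosh u+q\sinh u)\le qu+\kappa(q)u^2/2$ gives $\ell\ge\kappa(q)^{-1}$. This proves the lower bound in \eqref{eq:bounds}. For $h=0$, both bounds equal $1-\beta^2$.

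Suppose $h\ne0$. The function $\ell$ is continuous and strictly convex, and $\ell(-q)=\kappa(q)^{-1}$, so $-q$ is its only minimizer. At $r=-q$ the optimal $u$ is $-2\arctanh q\ne0$, so Jensen's inequality and hence \eqref{eq:ell} are strict. Since $I$ is continuous, $\Lambda_c>\kappa(q)^{-1}-\beta^2$.

\subsection{Upper bound near the critical point}

In the setting of \eqref{eq:path}, put
\[
\gamma:=\frac{\beta^2-1}2,\qquad B:=h^2\one\one^\top+\Gamma,\qquad
b_k:=k\Bigl(\log2+\frac{\beta^2}4-\frac{\gamma^3}6\Bigr)+\frac{1-\gamma}2\tr B .
\]
For symmetric matrices $A$ and $D$, define
\[
T(A,B;D):=\tr\Bigl(\frac12AD^2+\frac13D^3-\frac12BD\Bigr),\qquad T_*(A,B):=\min_{D\succeq0}T(A,B;D).
\]
Comparison with $D=0$ shows that every minimizer satisfies
\begin{equation}\label{eq:Dsize}
\|D\|\le C(\|A\|+\|B\|^{1/2}).
\end{equation}
Suppose $B\succ0$. Then a minimizer is positive definite: if $De=0$ with $e\neq0$, adding $see^\top$ changes $T$ by $-\frac s2e^\top Be+O(s^2)$. It is therefore a critical point, which means
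\begin{equation}\label{eq:lyapunov}
(A+D)D+D(A+D)=B.
\end{equation}
Testing this identity on eigenvectors of $A+D$ gives $A+D\succ0$. By approximation, for every $B\succeq0$ there is a minimizer with $A+D\succeq0$.

\begin{proposition}\label{prop:upper}
Let $k\le4$, and let $\varrho:=|\gamma|+\|B\|^{1/2}$ be sufficiently small. If $U$ is the off-diagonal part of $S-P$ and $\varepsilon:=\varrho+\|S\|+\|P\|\le1$, then
\begin{equation}\label{eq:expansion}
\Phi(S,P,U)=b_k+T(S+\gamma,B;P-S-\gamma)+O(\varepsilon^4).
\end{equation}
Moreover, there are absolute constants $c,C>0$ such that
\begin{align}
F_N^k(S)&\le b_k+T_*(S+\gamma,B)+C(\varrho+\|S\|)^4&&\text{if }\|S\|\le c,\label{eq:fine}\\
F_N^k(S)&\le b_k+C\varrho^3-c\|S\|^3&&\text{for all attainable }S.\label{eq:coarse}
\end{align}
\end{proposition}

\begin{proof}
Write $V:=\E YY^\top=P+E$, where $E=B+2\gamma P=O(\varepsilon^2)$. Let $\Delta$ be the diagonal part of $P$, and put $W:=S-P=U-\Delta$ and $y_j:=\tanh Y_j$. For independent signs $\tau_j$ with means $y_j$, the first three cumulants of $\frac12\tau^\top U\tau$ are
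\[
\tfrac12y^\top Uy,\qquad
\sum_j(1-y_j^2)(Uy)_j^2+\tfrac12\sum_{j,l}U_{jl}^2(1-y_j^2)(1-y_l^2),\qquad
\tr U^3+O(\varepsilon^3|y|^2).
\]
The remainder in the cumulant expansion is $O(\varepsilon^4)$. Since $h=O(\varepsilon)$, Gaussian moments give
\[
\E\log\cosh Y_j=\tfrac12V_{jj}-\tfrac14V_{jj}^2+\tfrac13V_{jj}^3+O(\varepsilon^4),\qquad
\E y_jy_l=V_{jl}(1-V_{jj}-V_{ll})+O(\varepsilon^3).
\]
Hence
\begin{align*}
\Phi={}&k\log2+\sum_j\bigl(\tfrac12V_{jj}-\tfrac14V_{jj}^2\bigr)+\tfrac12U\cdot(V-S)+\tfrac14\|U\|^2+\tfrac{\beta^2}4\|\Id+W\|^2\\
&+\tr\bigl(\tfrac13\Delta^3-\Delta UP-\tfrac12\Delta U^2+\tfrac12U^2P+\tfrac16U^3\bigr)+O(\varepsilon^4).
\end{align*}
The first line equals $k(\log2+\frac{\beta^2}4)+\frac12\tr(B+WE+\gamma W^2)+O(\varepsilon^4)$. The trace in the second line equals $\tr(\frac16W^3+\frac12W^2P)$. Put $D:=P-S-\gamma$, so that $W=-D-\gamma$. Substituting and using $\tr S=0$ gives \eqref{eq:expansion}.

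For \eqref{eq:fine}, take a minimizer $D$ for $T_*(S+\gamma,B)$ with $P:=S+\gamma+D\succeq0$, and combine \eqref{eq:guerra}, \eqref{eq:Dsize} and \eqref{eq:expansion}.

Since $\tr S=0$, the matrix $S$ has a unit eigenvector $e$ with eigenvalue $-s\le-c\|S\|$. The choice $D=see^\top$ shows that $T_*\le\frac12\varrho s^2-\frac16s^3$. With \eqref{eq:fine}, this proves \eqref{eq:coarse} for $\|S\|\le c_0$, where $c_0$ is a small constant.

If $\|S\|>c_0$, some entry $s$ of $S$ has $|s|>c_0/4$. Keep only that constraint and discard the fields, at a cost $O(\varrho)$. The partition function then factors into one constrained pair and $k-2$ free replicas. At most $4^Ne^{-N(s^2/2+s^4/12)}$ pairs have overlap $s$. Jensen's inequality, applied to each factor, gives $F_N^k(S)\le b_k+O(\varrho)-s^4/12$. This implies \eqref{eq:coarse} for small $\varrho$.
\end{proof}

\subsection{Lower bound near the critical point}

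The main step is to show that \eqref{eq:fine} is sharp for two replicas. Put $\theta:=|\beta-1|+h$.

\begin{proposition}\label{prop:lower}
Fix $K>0$. As $\theta\to0$, uniformly for $|r|\le K\theta$,
\[
F(r)=b+T_*(S+\gamma,h^2\one\one^\top)+o(\theta^3),\qquad S=\begin{pmatrix}0&r\\r&0\end{pmatrix},
\]
where $b$ is the value of $b_2$ at $\Gamma=0$.
\end{proposition}

We treat the constrained pair as one system and control two copies of it by Gronwall's inequality, following \cite{GT1,Parisi,KN1}. A sub-Gaussian endpoint bound works until $1-t$ is of order $\theta$. The remaining part of the path could cost order $\theta^3$, which is the order we want to compute. We control it with \eqref{eq:fine} for four replicas, after adding a weak auxiliary field.

\begin{proof}
By \eqref{eq:fine}, only the lower bound is needed. Fix $\delta\in(0,1)$. Constants may depend on $K$ and $\delta$, the number $\theta$ is small depending on both, and $o(1)$ refers to $N\to\infty$.

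\smallskip
\emph{Step 1: choice of the path.}
Put $A:=S+\gamma$ and $B_*:=h^2\one\one^\top+\delta\theta^2$. Let $D_*$ be a minimizer for $T_*(A,B_*)$, and let $P_*:=A+D_*\succ0$. Both matrices are $O(\theta)$. Testing \eqref{eq:lyapunov} on eigenvectors of $D_*$ gives $D_*\succeq c\theta$.

Let $Y\sim N(h\one,\delta\theta^2+\beta^2P_*)$. Let $\pi_Y$ be the probability on $\{-1,1\}^2$ proportional to $e^{Y\cdot\tau+u\tau_1\tau_2}$, and let $m$ be its mean. The average $\E\pi_Y[\tau_1\tau_2]$ is strictly increasing in $u$, and equals $u+(P_*)_{12}+O(\theta^2)$ for $u=O(\theta)$. We choose $u$ so that this average is exactly $r$. Then $u=r-(P_*)_{12}+O(\theta^2)$.

Define $P:=\E mm^\top$. In $L^2$ we have $m_1=Y_1-\frac13Y_1^3+uY_2+O(\theta^{5/2})$, and similarly for $m_2$. With $W:=S-P_*=-D_*-\gamma$, this and \eqref{eq:lyapunov} give
\[
P=B_*+\beta^2P_*+WP_*+P_*W+O(\theta^3)=P_*+O(\theta^3).
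\]
Therefore $\Gamma:=\delta\theta^2+\beta^2(P_*-P)$ is positive definite. We use the path \eqref{eq:path} with $k=2$ and these $\Gamma,P$. At $t=0$ its fields are independent copies of $Y$, and the identities $\E mm^\top=P$ and $\E\pi_Y[\tau_1\tau_2]=r$ hold exactly.

\smallskip
\emph{Step 2: the Gronwall argument.}
Let $\varphi_N(t)$ be the free energy of $\Omega:=\{|R_{12}-r|\le N^{-1/4}\}$ at time $t$. With $U_{12}=u$, put
\[
\Phi_t:=\Phi(S,P,U)-(1-t)\frac{\beta^2}4\|\Id+S-P\|^2,\qquad
\mathcal E_N(t):=\Phi_t-\varphi_N(t),
\]
and $\mathcal E(t):=\limsup_N\mathcal E_N(t)$. Let $\pi$ be the product over the sites of the measures $\pi_Y$ at $t=0$. Then $\mathcal E_N(0)=-N^{-1}\E\log\pi(\Omega)+o(1)$. Chebyshev's inequality gives $\E\pi(\Omega^c)\le N^{-1/2}$. Also $N^{-1}\log\pi(\Omega)$ is bounded in $L^2$, as one sees by keeping a single configuration. Hence $\mathcal E_N(0)\to0$. By \eqref{eq:derivative},
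\[
\mathcal E_N'(t)=\frac{\beta^2}4\nu_t\bigl[\|R(\bs,\bs')-P\|^2\bigr]+o(1).
\]

Let $\varphi_N(t,M)$ be the free energy of $\{(\bs,\bs')\in\Omega^2:R(\bs,\bs')=M\}$ for the Hamiltonian $H_{N,t}(\bs)+H_{N,t}(\bs')$. Suppose that, for some $\zeta>0$ and $e\ge0$,
\begin{equation}\label{eq:hyp}
\varphi_N(t,M)\le2\Phi_t-\zeta\|M-P\|^2+e+o(1)
\end{equation}
uniformly in $M$ and $t\in[t',t'']$. Then Jensen's inequality and Gaussian concentration give
\[
\zeta\,\nu_t\bigl[\|R(\bs,\bs')-P\|^2\bigr]\le\frac1N\E\log\bigl\langle e^{\zeta N\|R(\bs,\bs')-P\|^2}\bigr\rangle_t\le2\mathcal E_N(t)+e+o(1).
\]
By Gronwall's inequality,
\begin{equation}\label{eq:gronwall}
2\mathcal E(t'')+e\le\bigl(2\mathcal E(t')+e\bigr)\exp\Bigl(\frac{\beta^2(t''-t')}{2\zeta}\Bigr).
\end{equation}

\smallskip
\emph{Step 3: the first part of the path.}
For every value of $Y$, the conditional mean of $\tau_2$ given $\tau_1$ is $\tanh(Y_2+u\tau_1)$. So the covariance of $\tau_1$ and $\tau_2$ is at most $|u|$ in absolute value, and
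\[
\log\pi_Y[e^{x\cdot\tau}]\le x\cdot m+\tfrac12(1+|u|)|x|^2,\qquad x\in\R^2.
\]
Let $X$ be a $2\times2$ matrix. We apply this bound to $NX\cdot R(\bs,\bs')=\sum_i\bs_i^\top X\bs_i'$, first in $\bs'$ and then in $\bs$. Between the two applications, we use that $\sum_i|X^\top\bs_i|^2\le N(1+|r|+N^{-1/4})\|X\|^2$ on $\Omega$. The result is
\[
\frac1N\E\log\pi^{\otimes2}\bigl[1_\Omega(\bs)e^{NX\cdot R(\bs,\bs')}\bigr]\le X\cdot P+\frac{\kappa_0+o(1)}2\|X\|^2,
\]
where $\kappa_0:=(1+|u|)(1+|r|+\tr P)=1+O(\theta)$. The choice $X=(M-P)/\kappa_0$ bounds $\varphi_N(0,M)$. Next apply \eqref{eq:derivative} with $k=4$, replacing $\Gamma$ and $P$ by the matrices with four blocks equal to $\Gamma$ and $P$. We obtain
\[
\varphi_N(t,M)\le2\Phi_t-\tfrac12(\kappa_0^{-1}-t\beta^2)\|M-P\|^2+o(1).
\]
Thus \eqref{eq:hyp} holds with $e=0$ on $[0,t_0]$, where $t_0:=1-K_1\theta$ and $K_1$ is a large constant. Hence $\mathcal E(t_0)=0$.

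\smallskip
\emph{Step 4: the last part of the path.}
Let $t\in[t_0,1]$ and $s:=(1-t)\beta^2/2=O(\theta)$. The model at time $t$ has inverse temperature $\beta\sqrt t$ and field covariance $\Gamma+2sP$. So Proposition~\ref{prop:upper} applies to it with $\gamma-s$ in place of $\gamma$ and $B_t:=B+2sP$ in place of $B$. Let $b_2(t)$ be the corresponding constant, and put $A_t:=A-s$ and $D_t:=D_*+s$. Then
\begin{equation}\label{eq:Dt}
A_t+D_t=P_*,\qquad P_*D_t+D_tP_*=B_t+O(\theta^3),\qquad D_t\succeq c\theta .
\end{equation}
As a function of the multiplier, $\Phi_t$ is stationary at our $u$ and has second derivative in $[0,1]$. Replacing $u$ by $r-P_{12}$ therefore changes it by $O(\theta^4)$. By \eqref{eq:expansion},
\begin{equation}\label{eq:Phit}
\Phi_t=b_2(t)+T(A_t,B_t;D_t)+O(\theta^4).
\end{equation}

We now apply Proposition~\ref{prop:upper} to the four replicas in $\varphi_N(t,M)$, for which $b_4=2b_2(t)$. The width of $\Omega$ contributes only $o(1)$. If $\|M\|\ge K_2\theta$ with $K_2$ a large constant, then \eqref{eq:coarse} gives
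\[
\varphi_N(t,M)\le2\Phi_t+C\theta^3-c\|M\|^3+o(1)\le2\Phi_t-\theta\|M-P\|^2+o(1).
\]
If $\|M\|\le K_2\theta$, we use \eqref{eq:fine} with
\[
\hat A=\begin{pmatrix}A_t&M\\M^\top&A_t\end{pmatrix},\qquad
\hat B=\begin{pmatrix}B_t&B_t\\B_t&B_t\end{pmatrix},\qquad\text{and the trial matrix}\quad
\hat D=\begin{pmatrix}D_t&X\\X^\top&D_t\end{pmatrix}.
\]
Block multiplication and \eqref{eq:Dt} give
\begin{align*}
T(\hat A,\hat B;\hat D)-2T(A_t,B_t;D_t)
&=M\cdot(D_tX+XD_t)-B_t\cdot X\\
&\qquad+\bigl(\tfrac12A_t+D_t\bigr)\cdot(XX^\top+X^\top X)\\
&\le(M-P_*)\cdot(D_tX+XD_t)+C\theta\|X\|^2+C\theta^3\|X\|.
\end{align*}
Take $X=-c_1(M-P_*)$ with $c_1>0$ a small constant. Since $D_t\succeq c\theta$, we have $\hat D\succeq0$, and the right side is at most $-c\theta\|M-P\|^2+C\theta^4$.

In view of \eqref{eq:Phit}, we have proved \eqref{eq:hyp} on $[t_0,1]$ with $\zeta=c\theta$ and $e=C\theta^4$. This interval has length $K_1\theta$, so the exponential factor in \eqref{eq:gronwall} is bounded. Hence $\mathcal E(1)\le C\theta^4$.

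\smallskip
\emph{Step 5: removal of the auxiliary field.}
Jensen's inequality in the $\xi_i$ gives $\varphi_N(1)\le F(r)+\frac12\Gamma\cdot(\Id+S)+o(1)$. Use Step 4, \eqref{eq:Phit} at $t=1$, and $\Gamma=\delta\theta^2+O(\theta^3)$. This yields
\[
F(r)\ge b+T(A,B_*;D_*)-\gamma\delta\theta^2-C\theta^4
\ge b+T_*(A,h^2\one\one^\top)-\delta\theta^2\bigl(\gamma+\tfrac12\tr D_*\bigr)-C\theta^4 .
\]
By \eqref{eq:Dsize}, $\gamma+\frac12\tr D_*\le C_K\theta$ with $C_K$ independent of $\delta$. Let $\theta\to0$ and then $\delta\to0$.
\end{proof}

\subsection{The critical point: Proof of \eqref{eq:critical}}

Put $d:=(1-\alpha)/2>0$. We must show that $\Lambda_I=2d^2/(q+d)+o(\theta)$.

As $\theta\to0$ we have $q\to0$, because $0$ is the only solution of $q=\E\tanh^2(\sqrt qZ)$. With $V:=\beta^2q+h^2$, Taylor expansion gives $q=V-2V^2+O(V^3+h^4)$ and $\lambda=1-2V+O(V^2)$. The first relation reads $2V^2=2\gamma q+h^2+O(V^3+h^4)$. It forces $V=O(\theta)$, and then
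\begin{equation}\label{eq:qd}
\gamma=q-d+O(\theta^2),\qquad h^2=2qd+O(\theta^3),\qquad c\theta\le q+d\le C\theta .
\end{equation}
By \eqref{eq:expansion} with $k=1$ and $P=q$, we get $2\RS=b+2T(q-d,2qd;d)+O(\theta^4)$.

In the basis $(1,\pm1)/\sqrt2$, the matrices $S+\gamma$ and $h^2\one\one^\top$ become $\operatorname{diag}(\gamma+r,\gamma-r)$ and $\operatorname{diag}(2h^2,0)$. The functional $T$ is convex in $L=D^2$, because $\tr L^{3/2}$ is convex and $L^{1/2}$ is operator concave. It is also invariant under conjugation by $\operatorname{diag}(1,-1)$. So its minimum is attained at a diagonal $D$.

Write $r=q-x$, let $d+\eta$ be the first diagonal entry of $D$, and put
\begin{align*}
J(x,\eta)&:=2T(q-d,2qd;d)-T(2q-d-x,4qd;d+\eta)\\
&\phantom{:}=\tfrac12x(d+\eta)^2-\bigl(q+\tfrac d2\bigr)\eta^2-\tfrac13\eta^3-\tfrac16d^3 .
\end{align*}
The second diagonal entry contributes $T_*(x-d,0)=-\frac16(d-x)_+^3$. By \eqref{eq:Dsize}, the errors in \eqref{eq:qd} change $T_*$ by $O(\theta^4)$. So \eqref{eq:fine} and Proposition~\ref{prop:lower} give, for $|r|\le K\theta$,
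\begin{equation}\label{eq:rate}
-C\theta^4\le I(q-x)-\max_{\eta\ge-d}J(x,\eta)-\tfrac16(d-x)_+^3\le o(\theta^3).
\end{equation}

\smallskip
\emph{Upper bound on $\Lambda_I$.} Take $r=-d$, that is, $x=q+d$. Then $\partial_\eta J=(d-\eta)(q+d+\eta)$. The maximum is attained at $\eta=d$ and equals $d^2(q+d)$. Hence
\[
\Lambda_I\le\frac{2I(-d)}{(q+d)^2}=\frac{2d^2}{q+d}+o(\theta).
\]

\smallskip
\emph{Lower bound on $\Lambda_I$.} If $d\le\theta^{5/4}$, then $d^2/(q+d)=O(\theta^{3/2})$ and the bound $\Lambda_I\ge0$ suffices. Assume $d>\theta^{5/4}$. It is enough to prove, for all $r=q-x\in[-1,1]$, that
\begin{equation}\label{eq:goal}
I(q-x)\ge\Bigl(\frac{d^2}{q+d}-C\theta^{3/2}\Bigr)x^2 .
\end{equation}
If $|r|\ge K\theta$ with $K$ a large constant, \eqref{eq:coarse} gives $I(r)\ge c|r|^3-C\theta^3\ge d\,x^2$, which implies \eqref{eq:goal}. For $|r|\le K\theta$, take $\eta=\eta(x):=xd/(q+d)$. Using $q\eta=d(x-\eta)$, one checks the identities
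\begin{align}
J(x,\eta)&=\frac{d^2x^2}{q+d}+\frac16(d-\eta)^2(3x-d-2\eta),\label{eq:id1}\\
J(x,\eta)+\frac16(d-x)^3&=\frac{d^2x^2}{q+d}+\frac16(x-\eta)^2(3d-x-2\eta).\label{eq:id2}
\end{align}
If $x\ge d$, the last term of \eqref{eq:id1} is nonnegative, and $\theta^4\le\theta^{3/2}x^2$. So \eqref{eq:goal} follows from \eqref{eq:rate}.

If $x\le d$, we need an error proportional to $x^2$. Put $p:=q-\frac{qx}{2(q+d)}\ge0$ and
\[
\psi(x):=2\RS-\Psi(r,p,r-p).
\]
Then $I(r)\ge\psi(x)$ by \eqref{eq:Psi}. We have $\Psi(q,q,0)=2\RS$, and the equation for $q$ shows that all three partial derivatives of $\Psi$ vanish there. Hence $\psi(0)=\psi'(0)=0$. By \eqref{eq:expansion},
\[
\Psi(r,p,r-p)=b+T(\gamma+r,2h^2;2p-r-\gamma)-\tfrac16(r-\gamma)^3+\mathcal R,
\qquad \mathcal R=O\bigl(|(\gamma,h,r,p)|^4\bigr).
\]
By the heat equation, $\mathcal R$ is a smooth function of $(\gamma,h,r,p)$ up to the boundary $p=0$. Its Taylor polynomial of degree three at the origin vanishes, so its second derivatives are $O(\theta^2)$ in our range. Since $2p-r-\gamma=d+\eta+O(\theta^2)$, the function $\psi''$ differs by $O(\theta^2)$ from the second derivative in $x$ of the polynomial \eqref{eq:id2}. That polynomial also vanishes together with its derivative at $x=0$, and its last term is nonnegative for $x\le d$. Integrating twice gives
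\[
\psi(x)\ge\Bigl(\frac{d^2}{q+d}-C\theta^2\Bigr)x^2 .
\]
This proves \eqref{eq:goal}, and hence \eqref{eq:critical}.

\subsection{Strong field: Proof of \eqref{eq:strong}}

Fix $\beta$ and let $h\to\infty$. Then $1-q\le4\E e^{-2Y_q}\le4e^{2\beta^2-2h}$. In particular, $\alpha\to0$ and $h\le\RS\le h+o(1)$.

Let $F^0$ be the function $F$ at zero field. If $\sigma^2=-\sigma^1$, the field terms cancel and the interaction terms add up. Hence $F(-1)=F^0(-1)=\mathcal P(2\beta)$, and
\[
\Lambda_c\le\frac{2I(-1)}{(1+q)^2}=h-\tfrac12\mathcal P(2\beta)+o(1).
\]

For the reverse inequality, first let $r\ge0$. Then $\ell(r)\ge\ell(0)=-q^{-2}\log(1-q^2)\ge2h-C$. By \eqref{eq:ell}, such $r$ do not affect the infimum in \eqref{eq:threshold} when $h$ is large.

Next let $r=1-2x$ with $x\in[\frac12,1]$. The field contributes at most $2h(1-x)N$ to the energy of a pair with overlap $r$. So $I(r)\ge2hx-F^0(r)$, which is positive for large $h$. Since $(r-q)^2\le4x^2$,
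\[
\frac{2I(r)}{(r-q)^2}\ge\frac hx-\frac{F^0(1-2x)}{2x^2}.
\]
The function $F^0$ is continuous and does not depend on $h$. Therefore the minimum of the right side over $x\in[\frac12,1]$ is $h-\frac12F^0(-1)+o(1)$. This proves \eqref{eq:strong} and completes the proof of Theorem~\ref{thm:main}.

\section*{Statement on the Use of Artificial Intelligence}

This note was written by an AI system. Its proofs have not been checked in a proof assistant.

\end{document}
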